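\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{A converse to the RIP-based approach to quantization for compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we prove lower bounds for all quantizers of Gaussian compressed sensing measurements that, like $\Sigma\Delta$ schemes, do not depend on the measurement matrix. For sparsity $s\geq3$ in dimension $N$ and a fixed stability constant, stable recovery to accuracy $\epsilon$ requires on the order of $s\log(eN/s)\log(1/\epsilon)$ bits. Hence the logarithm in the exponent of the best known error bounds, which comes from the restricted isometry property (RIP), cannot be removed. We also show that with one bit per measurement, small $\epsilon$ and sufficiently many measurements, $\ell_2$-bounded noise is amplified by a factor of at least $(1-o(1))\sqrt{\log_2(1/\epsilon)}$. A one-bit noise-shaping scheme attains the first bound up to constants, for large enough stability constants, and attains the second including its leading constant.
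\end{abstract}

\section{Introduction}

\subsection{Compressed sensing}

Compressed sensing \cite{CRT,Donoho} recovers a vector $x\in\R^N$ from $m$ linear measurements $\Phi x$ by exploiting that $x$ is close to an $s$-sparse vector. Signals are rarely exactly sparse, so the error is usually compared with
\[
\sigma_s(x)=\min\{\|x-z\|_1:\ z\text{ is $s$-sparse}\}.
\]
Most guarantees of this kind rest on the restricted isometry property (RIP).

\begin{definition}
The restricted isometry constant $\delta_s(A)$ of a matrix $A$ is the least $\delta\geq0$ such that $\big|\|Ax\|_2^2-\|x\|_2^2\big|\leq\delta\|x\|_2^2$ for every $s$-sparse $x$.
\end{definition}

If $\delta_{2s}(\Phi/\sqrt m)$ is small, then $\ell_1$ minimization has error $O(\sigma_s(x)/\sqrt s)$. A Gaussian matrix satisfies this condition with high probability once $m\gtrsim s\log(eN/s)$, and no matrix admits such an error bound with a smaller order of rows \cite{FPRU,DIPW}.

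\subsection{Quantization}

In a digital system the relevant cost is the number $R$ of bits into which the measurements are converted. If each measurement is replaced by its sign, the error for sparse signals cannot decay faster than $s/m$ \cite{JLBB}; see \cite{CMY} for lower bounds for approximately sparse signals. Noise-shaping schemes such as $\Sigma\Delta$ quantization do better by feeding each rounding error into later steps. They were first analyzed for compressed sensing in \cite{GLPSY,KSY}.

Feng and Krahmer \cite{FK} traced these results to a single condition. The error of an $r$th order $\Sigma\Delta$ scheme is small after projection onto a certain subspace of dimension $\ell$. If $\Phi$ and its projection both have the RIP, then sparse signals whose nonzero entries are not too small are recovered with error $O((m/\ell)^{-r+1/2})$. One would like to take $\ell$ small, but the RIP forces $\ell\gtrsim s\log(eN/s)$.

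Later results follow the same pattern. Saab, Wang and Y{\i}lmaz \cite{SWY1} covered compressible signals and noise, which is amplified by the factor $\sqrt{m/\ell}$. By compressing the $\Sigma\Delta$ output to $R$ bits, they obtained in \cite[Corollary 6]{SWY2} the bound
\begin{equation}\label{known}
\|x-\hat x\|_2\lesssim 2^{-cR/(s\log N)}+\frac{\sigma_s(x)}{\sqrt s}
\end{equation}
for signals with bounded $\|\Phi x\|_\infty$. Distributed noise shaping \cite{CG,CGKSY,HS} reaches accuracy $2^{-cR/\ell}$ without compression, again through a projection onto $\ell$ dimensions.

These bounds are usually called near-optimal, but the gap lies in the exponent. For accuracy $\epsilon$, the bound \eqref{known} uses $s\log N\cdot\log(1/\epsilon)$ bits. Metric entropy only demands the \emph{sum} $s\log(eN/s)+s\log(1/\epsilon)$. A quantizer that knows $\Phi$ achieves this sum: it solves the recovery problem itself and encodes the $2s$ largest entries of the solution. A practical quantizer, however, should work without information about $\Phi$; this is property (P3) in \cite{SWY2}. We ask whether, for such quantizers, the logarithm in the exponent and the noise amplification are merely artifacts of the RIP-based approach.

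\subsection{Contributions}

We show that both losses are unavoidable. The quantizers we allow need not be causal, linear or efficiently computable.

\begin{definition}
An \emph{$R$-bit quantizer} is a Borel map $Q$ from $\R^m$ to a set of at most $2^R$ labels. Its \emph{cells} are the preimages of the labels. It is \emph{universal} if it is deterministic, or random and independent of $\Phi$.

Let $\X_s=\{x\in\R^N:\|x\|_2\leq1,\ \sigma_s(x)\leq\sqrt s\}$. The pair $(\Phi,Q)$ is \emph{$(s,L,\epsilon)$-stable} if some decoder $F$ satisfies
\begin{equation}\label{stable}
\|x-F(Q(\Phi x))\|_2\leq\epsilon+L\frac{\sigma_s(x)}{\sqrt s}
\end{equation}
for all $x\in\X_s$. It is \emph{$(s,\Gamma,\epsilon)$-robust} if some decoder $F$ satisfies
\begin{equation}\label{robust}
\|x-F(Q(\Phi x+\nu))\|_2\leq\epsilon+\Gamma\frac{\|\nu\|_2}{\sqrt m}
\end{equation}
for all $s$-sparse $x$ with $\|x\|_2\leq1$ and all $\nu\in\R^m$. Decoders may depend on $\Phi$ and $Q$.
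\end{definition}

The points of the unit ball outside $\X_s$ are of no interest, since there the right side of \eqref{stable} exceeds $L$. In Theorems \ref{main}--\ref{upper}, $\Phi$ is an $m\times N$ Gaussian matrix, that is, it has independent $\mathcal N(0,1)$ entries. Our main result is the following.

\begin{theorem}\label{main}
Let $3\leq s\leq N$, $L\geq1$ and $0<\epsilon<1/40$, and put
\begin{equation}\label{KLambda}
\Lambda=\frac s{16}\log_2\frac{2N}s,\qquad K=\left\lceil\frac{\log(1/(40\epsilon))}{\log(20L)}\right\rceil .
\end{equation}
Let $Q$ be a universal $R$-bit quantizer.
\begin{itemize}
\item[(a)] The pair $(\Phi,Q)$ is $(s,L,\epsilon)$-stable with probability at most $2^{R-K\Lambda}$.
\item[(b)] If a decoder satisfies \eqref{stable} with probability at least $p_0$ for each fixed $x\in\X_s$, then $R\geq K(p_0\Lambda-1)$.
\end{itemize}
\end{theorem}

Thus for fixed $L$, stability with probability $1/2$ forces
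\[
\epsilon\geq\frac1{40}\exp\Big(-\frac{C_L(R+1)}{s\log(eN/s)}\Big),
\]
however large $m$ is. For $s\leq\sqrt N$, say, the exponent in \eqref{known} therefore has the right order.

The same number of bits is needed for a single exactly sparse signal if the decoder is one-stage $\ell_1$ minimization.

\begin{theorem}\label{ellone}
There are absolute constants $C,c>0$ such that the following holds for $s\geq C$, $N\geq2s$ and $0<\epsilon\leq c$. Fix a unit vector $x$ with exactly $s$ nonzero entries, all of modulus at least $1/(100\sqrt s)$, and with $\|x\|_1^2\leq3s/4$. Let $Q$ be a universal $R$-bit quantizer. Suppose that with probability at least $p_0$ there is $\hat x$ with $\|x-\hat x\|_2\leq\epsilon$ and
\begin{equation}\label{minimal}
\|\hat x\|_1\leq\|z\|_1\quad\text{for all $z\in\X_s$ with }Q(\Phi z)=Q(\Phi x).
\end{equation}
Then $R\geq c\,p_0\,s\log(eN/s)\log(1/\epsilon)$.
\end{theorem}

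Condition \eqref{minimal} holds whenever $\hat x$ minimizes the $\ell_1$ norm over a set containing the consistent signals. This includes the decoders of \cite{SWY1,SWY2,HS}, as long as $\Phi\X_s$ does not overload the quantizer.

For compressible signals, accuracy $s^{1/2-1/p}$ on the unit $\ell_p$ ball $B_p^N$ corresponds to a metric entropy of order $\Lambda$. The bound in \cite[Remark 9]{SWY2} misses the entropy rate by a logarithmic factor. Such a factor is necessary whenever the cells are convex, as they are for all greedy noise-shaping schemes without a subsequent compression step.

\begin{theorem}\label{ellp}
Let $0<p\leq1$ and $3\leq s\leq N$, and let $Q$ be a universal $R$-bit quantizer with convex cells. With probability at least $1-2^{R-\Lambda(\log s)/6}$, every decoder has worst-case error at least $c_ps^{1/2-1/p}$ on $B_p^N$.

Conversely, if $m\geq Cs\log(eN/s)$, there is a universal quantizer with convex cells and $R\leq C_p\Lambda\log s$ that allows error at most $Cs^{1/2-1/p}$ on $B_p^N$ with probability at least $1-2e^{-s\log(eN/s)}$.
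\end{theorem}

For the amplification of noise we obtain the exact leading constant.

\begin{theorem}\label{noise}
Let $2\leq s\leq N$, $0<\delta<1/3$ and $0<\epsilon<\delta/2$. Let $\Gamma>0$ be such that $n:=m/\Gamma^2\geq49/\delta^2$. For every universal $R$-bit quantizer $Q$, the pair $(\Phi,Q)$ is $(s,\Gamma,\epsilon)$-robust with probability at most
\[
e^{-\delta^2n/2}+2^{R+1}(2\epsilon/\delta)^{(1-3\delta)^2n}.
\]
\end{theorem}

To compare with the RIP-based approach, assign to an arbitrary quantizer the number $\ell=R/\log_2(1/\epsilon)$. Theorem \ref{main} says that stability requires $\ell\gtrsim s\log(eN/s)$. Theorem \ref{noise} says that $\Gamma\geq(1-o(1))\sqrt{m/\ell}$ as $\epsilon\to0$ and $\ell\to\infty$. These are the two constraints that a projection onto $\ell$ dimensions obeys. A variant of the scheme of Chou and G\"unt\"urk \cite{CG} meets both.

\begin{theorem}\label{upper}
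Let $0<\delta\leq1/2$, and let $m=\lambda\ell$ with integers $\lambda\geq4$ and $\ell\geq C_\delta s\log(eN/s)$. There is a causal universal quantizer with one bit per measurement such that, with probability at least $1-4e^{-c\delta^2\ell}$, the pair $(\Phi,Q)$ is $(s,L_0,\epsilon)$-stable and $(s,(1+\delta)\sqrt\lambda,\epsilon)$-robust for
\[
\epsilon=C_\delta\lambda^{3/2}2^{-\lambda}.
\]
Here $L_0$ is an absolute constant. Stability is achieved by $\ell_1$ minimization. The decoder for robustness is not claimed to be efficient.
\end{theorem}

\begin{corollary}\label{onebit}
Let $3\leq s\leq N$. Consider Gaussian matrices, universal quantizers with $R=m$, and guarantees that hold with probability at least $1/2$.
\begin{itemize}
\item[(a)] For fixed $L\geq L_0$ and $m\geq Cs\log(eN/s)$, the best possible $\epsilon$ in \eqref{stable} is $\exp\big(-\Theta(m/(s\log(eN/s)))\big)$.
\item[(b)] If $\epsilon\to0$ and $m/(s\log(eN/s)\log(1/\epsilon))\to\infty$, the best possible $\Gamma$ in \eqref{robust} is $(1+o(1))\sqrt{\log_2(1/\epsilon)}$.
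\end{itemize}
\end{corollary}

The closest earlier lower bound that we know is that of Do Ba, Indyk, Price and Woodruff \cite{DIPW}; see also \cite{PW}. We borrow their idea of superimposing sparse codewords at geometrically decreasing scales. Their argument concerns linear sketches, and it uses linearity to subtract the coarse scales. Nothing can be subtracted from the label of a general quantizer. We instead absorb the coarse scales into a rotation of $\Phi$, which a universal quantizer cannot detect.

\subsection{Organization}

Section \ref{background} collects notation and known results. Section \ref{symmetry} develops the rotation argument and proves Theorems \ref{main}--\ref{ellp}. Section \ref{noisesec} treats noise, and Section \ref{uppersec} gives the matching one-bit scheme. Section \ref{general} considers matrices that are not Gaussian, and Section \ref{conclusion} concludes.

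\section{Background and previous results}\label{background}

\subsection{Notation}

We write $B$ for the Euclidean unit ball of $\R^N$, $e_1,e_2,\dots$ for the standard basis, and $A_J$ for the rows of $A$ indexed by $J$. Logarithms without a base are natural, and $\Ent$ is Shannon entropy in bits. The positive constants $C,c$ may change between occurrences and depend only on their subscripts.

Upper bounds on probabilities are proved for a fixed $Q$; for a random universal $Q$ they follow by conditioning. In each case we bound the probability of a Borel event containing the event in question. The decoder in Theorem \ref{main}(b) is assumed to be measurable.

\subsection{$\Sigma\Delta$ quantization and noise shaping}\label{shaping}

Let $H$ be a lower triangular $m\times m$ matrix with unit diagonal. The \emph{greedy noise-shaping quantizer} $Q_H$ maps $y$ to $q$ as follows. In step $i$, it rounds $y_i-\sum_{j<i}H_{ij}u_j$ to the nearest element $q_i$ of an alphabet, with ties rounded up, and stores the rounding error as $u_i$. Then
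\[
y-q=Hu.
\]
The $r$th order $\Sigma\Delta$ scheme of \cite{FK} has alphabet $\Delta\mathbb Z$ and $H=D^r$, where $D$ is the first order difference matrix.

Once $q_1,\dots,q_{i-1}$ are fixed, the number rounded in step $i$ is an affine function of $y$. Hence the cells of $Q_H$ are convex. For the alphabet $\Delta\mathbb Z$ one has $\|u\|_\infty\leq\Delta/2$, and induction on $i$ shows that
\begin{equation}\label{deadzone}
\|H^{-1}y\|_\infty<\Delta/2\quad\Longrightarrow\quad Q_H(y)=0 .
\end{equation}

\subsection{Gaussian matrices}

The following facts can be found in \cite[Theorems 9.2 and 6.12]{FR} and \cite[Proposition 3.5]{NT}.

\begin{proposition}\label{rip}
(a) Let $0<\delta<1$. If $\Psi$ is an $n\times N$ Gaussian matrix with $n\geq C\delta^{-2}s\log(eN/s)$, then $\delta_{2s}(\Psi/\sqrt n)\leq\delta$ with probability at least $1-2e^{-c\delta^2n}$.

(b) Let $\delta_{2s}(A)\leq1/2$ and $\|Ax-b\|_2\leq\eta$. Every minimizer $\hat x$ of $\|z\|_1$ subject to $\|Az-b\|_2\leq\eta$ satisfies $\|x-\hat x\|_2\leq C\eta+L_0\sigma_s(x)/\sqrt s$, where $L_0\geq1$ is absolute.

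(c) If $\delta_s(A)\leq1/2$, then $\|Ax\|_2\leq\sqrt{3/2}\,(\|x\|_2+\|x\|_1/\sqrt s)$ for all $x$.
\end{proposition}

We also use Gaussian concentration. If $f$ is $1$-Lipschitz and $g$ is a standard Gaussian vector, then each of the events $\pm(f(g)-\E f(g))\geq\tau$ has probability at most $e^{-\tau^2/2}$.

\begin{proposition}[Gordon {\cite[Theorem 1.1]{Gordon}}]\label{gordon}
Let $\Psi\in\R^{m\times k}$, $g\in\R^m$, $g'\in\R^k$ and $\xi\in\R$ be independent and standard Gaussian. For finite families of unit vectors $u_i\in\R^k$ and $w_j\in\R^m$, repetitions allowed, and real numbers $t_{ij}$,
\[
\PP\Big(\bigcap_i\bigcup_j\{\langle\Psi u_i,w_j\rangle+\xi\geq t_{ij}\}\Big)\geq
\PP\Big(\bigcap_i\bigcup_j\{\langle g,w_j\rangle+\langle g',u_i\rangle\geq t_{ij}\}\Big).
\]
\end{proposition}

Gordon's hypotheses hold because the covariances of the two processes differ by $(1-\langle u_i,u_{i'}\rangle)(1-\langle w_j,w_{j'}\rangle)$, which is nonnegative and vanishes for $i=i'$.

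\section{Symmetry-based error analysis}\label{symmetry}

\subsection{A counting argument}

The entropy bound counts signals that must receive different labels under one matrix. The next lemma allows each signal to come with its own rotation of the matrix.

\begin{lemma}\label{count}
Let $\Psi$ be an $m\times n$ Gaussian matrix and $Q$ an $R$-bit quantizer. Let $a\in\R^n$, and let $U_1,\dots,U_J$ be orthogonal $n\times n$ matrices. Then
\[
\PP\big(Q(\Psi U_i^*U_ja)\neq Q(\Psi a)\text{ for all }i\neq j\big)\leq2^R/J .
\]
\end{lemma}

\begin{proof}
Let $\A$ be the set of matrices with the stated property. If $\Psi U_i\in\A$, then $Q(\Psi U_ja)\neq Q(\Psi U_ia)$ for all $j\neq i$. So at most $2^R$ indices $i$ satisfy $\Psi U_i\in\A$. Each $\Psi U_i$ has the law of $\Psi$, and taking expectations gives $J\,\PP(\Psi\in\A)\leq2^R$.
\end{proof}

We therefore look for many rotations such that all the vectors $U_i^*U_ja$ are nearly sparse, relative to their distance from $a$.

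\subsection{A multiscale family of rotations}

We start from a standard Gilbert--Varshamov code.

\begin{lemma}\label{code}
For integers $1\leq t\leq n$, there is a set $\V\subset\R^n$ of at least $(2\lfloor n/t\rfloor)^{t/4}$ unit vectors that are $t$-sparse and have pairwise distances at least $1/2$.
\end{lemma}

\begin{proof}
Put $b=2\lfloor n/t\rfloor\geq2$, and take $t$ disjoint blocks of $b/2$ coordinates. There are $b^t$ vectors with one entry $\pm t^{-1/2}$ in each block and zeros elsewhere. Each of them differs in at most $t/8$ blocks from no more than
\[
\sum_{i\leq t/8}\binom ti b^i\leq2^{5t/8}b^{t/8}\leq b^{3t/4}
\]
of these vectors, itself included; here we used that the binary entropy of $1/8$ is below $5/8$. A greedy selection gives at least $b^{t/4}$ vectors that differ pairwise in more than $t/8$ blocks. Each such block adds at least $2/t$ to the squared distance.
\end{proof}

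Let $\V\subset\R^N$ be such a code, let $M=|\V|$, and let $a$ be a unit vector orthogonal to $\V$. For $v\in\V$, let $G(v,\theta)$ be the rotation of the plane $\spn(a,v)$ that maps $a$ to $\cos\theta\,a+\sin\theta\,v$, extended by the identity. For every unit vector $w$,
\begin{equation}\label{step}
G(v,\theta)w-w\in\spn(a,v),\qquad\|G(v,\theta)w-w\|_2\leq|\theta| .
\end{equation}
Fix angles $\theta_k=\theta_1\gamma^{k-1}$ for $1\leq k\leq K$, where $0<\theta_1\leq1$ and $0<\gamma\leq1/20$. Then $\sum_{j>k}\theta_j\leq\frac{20}{19}\gamma\theta_k\leq\theta_k/19$. For a word $\omega=(v_1,\dots,v_K)\in\V^K$, put
\[
G_k=G(v_k,\theta_k),\qquad U_\omega=G_1G_2\cdots G_K,\qquad x_\omega=\sum_{k=1}^K\theta_kv_k .
\]
Primes refer to a second word $\omega'$. The vectors $x_\omega$ are needed only in Section \ref{general}.

\begin{lemma}\label{diff}
Suppose that $\omega$ and $\omega'$ first differ in position $k$. Let $h=U_\omega^*U_{\omega'}a-a$ or $h=x_{\omega'}-x_\omega$. Then $\|h\|_2\geq\theta_k/4$, and $h$ has the form
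\begin{equation}\label{form}
\alpha a+\sum_{j\geq k}(b_jv_j+b_j'v_j'),\qquad\alpha\in\R,\quad|b_j|,|b_j'|\leq\theta_j .
\end{equation}
\end{lemma}

\begin{proof}
In the first case, the common factors cancel and
\begin{equation}\label{cancel}
a+h=G_K^*\cdots G_k^*\,G_k'\cdots G_K'\,a .
\end{equation}
Applying the factors one at a time and using \eqref{step} gives \eqref{form}. Also by \eqref{step},
\begin{equation}\label{tail}
\|G_k\cdots G_Ka-G_ka\|_2\leq\theta_k/19 ,
\end{equation}
and likewise for $\omega'$. Moreover,
\begin{equation}\label{sep}
\|G_k'a-G_ka\|_2=\sin\theta_k\,\|v_k'-v_k\|_2\geq0.42\,\theta_k .
\end{equation}
Hence $\|h\|_2=\|G_k'\cdots G_K'a-G_k\cdots G_Ka\|_2\geq(0.42-\frac2{19})\theta_k\geq\theta_k/4$.

In the second case, \eqref{form} is clear and $\|h\|_2\geq(\frac12-\frac2{19})\theta_k$.
\end{proof}

We also need an entropy version of the counting argument. Let $\omega$ be uniform on $\V^K$ and independent of $(\Phi,Q)$, and let $q=Q(\Phi U_\omega a)$. Since $q$ takes at most $2^R$ values given $Q$, the chain rule yields
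\begin{equation}\label{chain}
K\log_2M-R\leq\Ent(\omega\mid\Phi,Q,q)=\sum_{k=1}^K\Ent(v_k\mid\Phi,Q,q,v_1,\dots,v_{k-1}).
\end{equation}

\subsection{Stable recovery}\label{stablesec}

Let $s,N,L,\epsilon,K$ be as in Theorem \ref{main}. We choose
\[
a=e_1,\qquad t=\lfloor(s-1)/2\rfloor,\qquad\theta_1=1,\qquad\gamma=\frac1{20L},
\]
and apply Lemma \ref{code} on the coordinates $2,\dots,N$. Since $t\geq s/4$ and $(N-1)/t\geq2N/s\geq2$, we have $\log_2M\geq\Lambda$. The definition of $K$ gives $\theta_K>40\epsilon$.

If $z$ has the form \eqref{form}, then $\alpha e_1+b_kv_k+b_k'v_k'$ is $s$-sparse. Each element of $\V$ has $\ell_1$ norm at most $\sqrt{s/2}$. Therefore
\begin{equation}\label{compress}
L\frac{\sigma_s(z)}{\sqrt s}\leq\sqrt2\,L\sum_{j>k}\theta_j\leq\frac{\sqrt2}{19}\theta_k\leq\frac3{40}\theta_k .
\end{equation}
In particular, such a vector lies in $\X_s$ as soon as it lies in $B$.

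\begin{lemma}\label{detect}
Let $\Phi$ be any matrix and $Q$ any map such that $(\Phi,Q)$ is $(s,L,\epsilon)$-stable. Let $h$ be as in Lemma \ref{diff}, let $x$ be a multiple of $e_1$, and let $1/3\leq\tau\leq1$. If $x$ and $x+\tau h$ lie in $B$, then $Q(\Phi x)\neq Q(\Phi(x+\tau h))$.
\end{lemma}

\begin{proof}
Otherwise the decoder returns the same vector for both signals. We have $\sigma_s(x)=0$, and \eqref{compress} applies to $x/\tau+h$. So \eqref{stable} and the triangle inequality give
\[
\frac{\tau\theta_k}4\leq\|\tau h\|_2\leq2\epsilon+\frac{3\tau\theta_k}{40}<\frac{(2+3\tau)\theta_k}{40}.
\]
This means $\tau<2/7$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) By Lemma \ref{detect} with $x=e_1$ and $\tau=1$, stability implies that $Q(\Phi U_\omega^*U_{\omega'}e_1)\neq Q(\Phi e_1)$ for all $\omega\neq\omega'$. By Lemma \ref{count}, this has probability at most $2^RM^{-K}\leq2^{R-K\Lambda}$.

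(b) Take $\omega$ and $q$ as in \eqref{chain}, fix $k$, and write
\[
q=Q(\Phi_kz_k),\qquad\Phi_k=\Phi G_1\cdots G_{k-1},\qquad z_k=G_k\cdots G_Ke_1 .
\]
The matrix $\Phi_k$ is Gaussian and independent of $(\omega,Q)$. The unit vector $z_k$ has the form \eqref{form}. Let $\hat z$ be the output on $q$ of the decoder belonging to $(\Phi_k,Q)$. By the assumption, \eqref{compress} and \eqref{tail}, with probability at least $p_0$,
\[
\|\hat z-G_ke_1\|_2\leq\Big(\frac1{40}+\frac3{40}+\frac1{19}\Big)\theta_k<0.21\,\theta_k .
\]
By \eqref{sep}, $v_k$ is then the unique $v\in\V$ for which $G(v,\theta_k)e_1$ is closest to $\hat z$. Since $\hat z$ is a function of $(\Phi,Q,q,v_1,\dots,v_{k-1})$, Fano's inequality bounds the $k$th term in \eqref{chain} by $1+(1-p_0)\log_2M$. Hence $R\geq K(p_0\log_2M-1)$.
\end{proof}

\subsection{Exactly sparse signals and $\ell_1$ minimization}

Here the competing signals must have a smaller $\ell_1$ norm than $x$. We arrange this with one additional reflection at each scale.

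\begin{proof}[Proof of Theorem \ref{ellone}]
Assume $s\geq2^{14}$. We choose $a=x$, $t=\lfloor2^{-14}s\rfloor$ and $\theta_1=\gamma=10^{-3}$, and apply Lemma \ref{code} on the $N-s\geq N/2$ coordinates outside the support of $x$. Let $K$ be the largest integer with $\gamma^K>32\epsilon$. Then $\log M\geq cs\log(eN/s)$ and, for small $\epsilon$, $K\geq c\log(1/\epsilon)$.

Write
\[
\sign(x)/\sqrt s=\alpha x+\mu d,\qquad\alpha=\|x\|_1/\sqrt s,\quad\mu=\sqrt{1-\alpha^2}\geq1/2 .
\]
Here $d$ is a unit vector that is orthogonal to $x$ and vanishes outside the support of $x$. For $0\leq\eta\leq2\gamma$, the vector
\[
x-\eta d=(1+\eta\alpha/\mu)x-(\eta/\mu)\sign(x)/\sqrt s
\]
has the same signs as $x$, because $\eta/\mu<1/100$. Consequently,
\begin{equation}\label{descent}
\|x-\eta d\|_1=\|x\|_1-\eta\mu\sqrt s\qquad(0\leq\eta\leq2\gamma).
\end{equation}

For $v\in\V$, let $S_v$ be the reflection that exchanges the orthonormal vectors $v$ and $d$ and fixes their orthogonal complement. It fixes $x$. For words that first differ in position $k$, put $z_{\omega,\omega'}=S_{v_k}U_\omega^*U_{\omega'}x$. We claim that
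\begin{equation}\label{smaller}
\|z_{\omega,\omega'}\|_1\leq\|x\|_1-\theta_k\sqrt s/32 .
\end{equation}

To prove this, apply the factors in \eqref{cancel} one at a time. By \eqref{step}, every intermediate vector $w$ is within $3\theta_k$ of $x$. A factor $G(v,\theta)$ adds to $w$ the vector $\theta v$ and a vector in $\spn(x,v)$ of norm at most $\theta^2/2+|\theta|\|w-x\|_2$. We use this for the two factors of index $k$, and \eqref{step} for the others. This gives
\[
U_\omega^*U_{\omega'}x=x+\theta_k(v_k'-v_k)+\sum_i\zeta_i,\qquad\sum_i\|\zeta_i\|_2\leq7\theta_k^2+3\gamma\theta_k\leq10\gamma\theta_k,
\]
where each $\zeta_i$ lies in the span of $x$ and one element of $\V$. Each $S_{v_k}\zeta_i$ has at most $s+2t\leq2s$ nonzero entries, so $\sum_i\|S_{v_k}\zeta_i\|_1\leq15\gamma\theta_k\sqrt s$.

Next, $\tau=1-\langle v_k,v_k'\rangle$ lies in $[1/8,2]$, and
\[
S_{v_k}(v_k'-v_k)=-\tau d+\big(v_k'-\langle v_k,v_k'\rangle v_k\big).
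\]
The vector in parentheses has $\ell_1$ norm at most $2\sqrt t\leq\sqrt s/64$. By \eqref{descent} with $\eta=\tau\theta_k$,
\[
\|z_{\omega,\omega'}\|_1\leq\|x\|_1-\theta_k\sqrt s\Big(\frac1{16}-\frac1{64}-\frac{15}{1000}\Big),
\]
which proves \eqref{smaller}. In particular, the unit vector $z_{\omega,\omega'}$ lies in $\X_s$.

Let $\A$ be the set of matrices $\Psi$ with $Q(\Psi z_{\omega,\omega'})\neq Q(\Psi x)$ for all $\omega\neq\omega'$. If $\|x-\hat x\|_2\leq\epsilon$, then
\[
\|\hat x\|_1\geq\langle\sign(x),\hat x\rangle\geq\|x\|_1-\epsilon\sqrt s>\|z_{\omega,\omega'}\|_1 .
\]
So the hypothesis, through \eqref{minimal}, implies $\PP(\Phi\in\A)\geq p_0$.

Now take $\omega$ and $q$ as in \eqref{chain}, and fix $k$. By rotation invariance, $\Psi=\Phi U_\omega S_{v_k}$ lies in $\A$ with probability at least $p_0$. We have $\Psi x=\Phi U_\omega x$, and $\Psi z_{\omega,\omega'}=\Phi U_{\omega'}x$ for every $\omega'$ that first differs from $\omega$ in position $k$. So if $\Psi\in\A$, no such $\omega'$ has the label $q$. In that case the conditional law of $v_k$ given $(\Phi,Q,q,v_1,\dots,v_{k-1})$ is a point mass. The $k$th term in \eqref{chain} is therefore at most $(1-p_0)\log_2M$, and $R\geq p_0K\log_2M$.
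\end{proof}

\subsection{Compressible signals}

If a convex cell contains two points, it contains the segment between them. This lets us move a collision at any scale down to the finest one.

\begin{proof}[Proof of Theorem \ref{ellp}]
Use $a$, $\V$ and $\theta_1$ from Section \ref{stablesec}, with $\gamma=1/20$. Let $h$ be as in Lemma \ref{diff}. In \eqref{form} we have $|\alpha|\leq\|h\|_2$ and $\|v_j\|_p^p,\|v_j'\|_p^p\leq s^{1-p/2}$. Since $\theta_k\leq4\|h\|_2$,
\[
\|h\|_p^p\leq\|h\|_2^p+\frac{2s^{1-p/2}\theta_k^p}{1-20^{-p}}\leq\Big(\frac{\|h\|_2}\eta\Big)^p,\qquad\eta:=\frac{s^{1/2-1/p}}{C_p},
\]
for a suitable $C_p\geq4$. Let $K$ be the largest integer with $\theta_K\geq4\eta$. Then $\|h\|_2\geq\eta$, and $K\geq\log(1/(4\eta))/\log20\geq(\log s)/6$.

Put $\tau=2^{-1/p}$ and apply Lemma \ref{count} to the vector $\tau e_1$. With probability at least $1-2^{R-K\Lambda}$, one of the vectors $h=U_\omega^*U_{\omega'}e_1-e_1$ satisfies $Q(\tau\Phi(e_1+h))=Q(\tau\Phi e_1)$. By convexity, the signals
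\[
\tau e_1\qquad\text{and}\qquad\tau\big(e_1+\eta h/\|h\|_2\big)
\]
then have the same label. Both lie in $B_p^N$, since $\|\cdot\|_p^p$ is subadditive. Every decoder has error at least $\tau\eta/2$ on one of them.

For the converse we quantize few measurements finely, in the spirit of \cite{CT}. Now let $\eta=s^{1/2-1/p}$. Let $A$ consist of the first $\ell=\lceil Cs\log(eN/s)\rceil$ rows of $\Phi$, divided by $\sqrt\ell$. With the stated probability, $\delta_{2s}(A)\leq1/2$, and then $\|Ax\|_2\leq3$ on $B_p^N$ by Proposition \ref{rip}(c).

Round $Ax$ to the nearest point of a maximal $\eta$-separated subset of the ball of radius $3$ in $\R^\ell$, breaking ties by a fixed order. This quantizer is universal, has convex cells, and uses at most $(7/\eta)^\ell$ labels. Since $\sigma_s(x)\leq s^{1-1/p}$ on $B_p^N$, Proposition \ref{rip}(b) gives error at most $C\eta$.
\end{proof}

\begin{remark}
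Convexity cannot be dropped from Theorem \ref{ellp}; compare the non-contiguous quantizers of \cite{Boufounos}. Let $s\leq\sqrt N$ in the last construction. Every $x\in B_p^N$ can be written as $x'+z$, where $\|z\|_2+\|z\|_1/\sqrt s\leq4\eta$ and $x'$ lies in a fixed set of at most $\binom Ns(3/\eta)^s\leq e^{C_p\ell}$ sparse vectors. The label of $x$ is then within $6\eta$ of $Ax'$, so only $e^{C_p\ell}$ labels occur for a given $A$. A random hash to $O_p(\ell)$ bits is injective on them with high probability, and the factor $\log s$ disappears. Theorem \ref{main} shows that no such device helps for the guarantee \eqref{stable}.
\end{remark}

\section{Noise amplification}\label{noisesec}

Robustness says that the directions leading from a point into its own cell stay far from a Gaussian vector. We deduce that they miss an entire random sphere of large dimension, to which Lemma \ref{count} applies. The first step adapts Gordon's proof of Dvoretzky's theorem \cite{Gordon}.

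\begin{lemma}\label{miss}
Let $S\subset\R^m$ be nonempty and let $\varrho,\tau>0$. Suppose that a standard Gaussian vector $g$ satisfies $\PP(\dist(g,S)\geq\varrho)>e^{-\tau^2/2}$. If $\Psi$ is an $m\times k$ Gaussian matrix with $\sqrt k\leq\varrho-\tau-6$, then
\[
\PP\Big(\min_{\|u\|_2=1}\dist(\Psi u,S)>0\Big)\geq\frac12 .
\]
\end{lemma}

\begin{proof}
The function $f=\dist(\cdot,S)$ is $1$-Lipschitz, so concentration and the hypothesis give $\E f(g)>\varrho-\tau$. Let $g'$ and $\xi$ be as in Proposition \ref{gordon}. With probability at least $1-2e^{-2}$, we have $f(g)>\varrho-\tau-2$ and $\|g'\|_2<\sqrt k+2$, and hence $f(g)-\|g'\|_2>2$.

Apply Proposition \ref{gordon} to finitely many pairs $(u_i,d_i)$ with $d_i\in S$, taking $t_{ij}=2+\langle d_i,w_j\rangle$. First let the $w_j$ exhaust a dense subset of the unit sphere. Then let the pairs exhaust a dense subset of all such pairs. We obtain
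\[
\PP\Big(\min_{\|u\|_2=1}f(\Psi u)+\xi\geq2\Big)\geq\PP\big(f(g)-\|g'\|_2>2\big)\geq1-2e^{-2}.
\]
Since $\PP(\xi\geq2)\leq e^{-2}$ and $3e^{-2}<1/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{noise}]
Put
\[
\beta_0=2\epsilon/\delta<1,\quad\varrho=(1-\delta)\sqrt n,\quad\tau=\delta\sqrt n,\quad k=\lceil(1-3\delta)^2n\rceil .
\]
Since $\tau\geq7$, we have $\sqrt k\leq(1-3\delta)\sqrt n+1\leq\varrho-\tau-6$. For $y\in\R^m$, let
\[
S_y=\{w:\ Q(\alpha y+\beta w)=Q(y)\text{ for some $\alpha,\beta$ with }\alpha^2+\beta^2=1,\ \beta\geq\beta_0\}.
\]
This set contains $y$. The function $(y,g)\mapsto\dist(g,S_y)$ is Borel, because it is the infimum over $(\alpha,\beta)$ of $\beta^{-1}$ times the distance from $\alpha y+\beta g$ to the cell of $y$.

Let $y$ and $g$ be the first two columns of $\Phi$, and suppose that $(\Phi,Q)$ is robust. Take $w\in S_y$, with parameters $\alpha,\beta$. The signal $x=\alpha e_1+\beta e_2$ with noise $\nu=\beta(w-g)$ has the same label as $e_1$ without noise. By \eqref{robust},
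\begin{equation}\label{twopoint}
\beta\leq\|x-e_1\|_2\leq2\epsilon+\Gamma\frac{\|\nu\|_2}{\sqrt m}\leq\delta\beta+\frac{\beta\|w-g\|_2}{\sqrt n}.
\end{equation}
So robustness implies $\dist(g,S_y)\geq\varrho$. Define
\[
Y=\{y:\ \PP_g(\dist(g,S_y)\geq\varrho)>e^{-\tau^2/2}\}.
\]
As $y$ and $g$ are independent, robustness has probability at most $e^{-\tau^2/2}+\PP(y\in Y)$.

To bound the last term, let $\Psi$ be an $m\times k$ Gaussian matrix independent of $y$, and put $\widetilde\Psi=[y,\Psi]$. A unit vector $z\in\R^{k+1}$ at distance $\beta\geq\beta_0$ from the line $\R e_1$ satisfies $\widetilde\Psi z=\alpha y+\beta\Psi u$, with $\alpha^2+\beta^2=1$ and $\|u\|_2=1$. By Lemma \ref{miss}, with probability at least $\frac12\PP(y\in Y)$,
\begin{equation}\label{isolated}
Q(\widetilde\Psi z)\neq Q(\widetilde\Psi e_1)\quad\text{for all unit $z$ with }\dist(z,\R e_1)\geq\beta_0 .
\end{equation}

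Let $z_1,\dots,z_J$ be a maximal family of unit vectors in $\R^{k+1}$ with $\dist(z_j,\R z_i)\geq\beta_0$ for $i\neq j$. The squared distance from a uniformly random unit vector to a fixed line has density proportional to $t^{k/2-1}(1-t)^{-1/2}$ on $(0,1)$. Substituting $t=\beta_0^2t'$ shows that this distance is below $\beta_0$ with probability at most $\beta_0^k$. Maximality therefore gives $J\geq\beta_0^{-k}$.

Choose orthogonal matrices with $U_ie_1=z_i$. Then \eqref{isolated} applies to every $U_i^*U_je_1$ with $i\neq j$, and Lemma \ref{count} gives $\frac12\PP(y\in Y)\leq2^R\beta_0^k$.
\end{proof}

\begin{remark}
Suppose that the decoder is told an upper bound for $\|\nu\|_2$, and that this bound replaces $\|\nu\|_2$ in \eqref{robust}. Then \eqref{twopoint}, and hence the theorem, holds with $2\Gamma$ in place of $\Gamma$. The Euclidean norm of the noise is essential. Entrywise bounded noise, as in \cite{SWY1}, is amplified only by a constant if all bits are spent on the first $\ell$ measurements.
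\end{remark}

\section{A matching RIP-based bound}\label{uppersec}

We use the distributed beta encoder of \cite{CG}, with one bit in each block reserved to report overload. This removes the usual assumption on $\|\Phi x\|_\infty$. Decoding by Lipschitz extension is taken from \cite{CDPW}.

\begin{proof}[Proof of Theorem \ref{upper}]
Let $0<\kappa\leq\delta/2$ be a constant depending on $\delta$, to be chosen below. Put $\beta=2-1/\lambda$ and $\Delta=5\lambda^{3/2}/\sqrt\kappa$. Split the input into $\ell$ consecutive blocks of length $\lambda$. In each block, start from $u_0=0$ and, for $1\leq i<\lambda$, set
\[
q_i=\Delta\sign(\beta u_{i-1}+y_i),\qquad u_i=\beta u_{i-1}+y_i-q_i,
\]
where $\sign(0)=1$. Call the block \emph{good} if all its inputs satisfy $|y_i|\leq\Delta/\lambda$. The last bit of the block records whether it is good.

In a good block, $|u_{i-1}|\leq\Delta$ implies $|\beta u_{i-1}+y_i|\leq2\Delta$ and hence $|u_i|\leq\Delta$. Telescoping gives
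\[
\Big|\sum_{i<\lambda}\beta^{-i}(y_i-q_i)\Big|=\beta^{1-\lambda}|u_{\lambda-1}|\leq4\Delta2^{-\lambda},
\]
where we used $(1-\frac1{2\lambda})^{\lambda}\geq\frac12$. Let $W$ be the block diagonal $\ell\times m$ matrix whose blocks are the row vector $(\beta^{-1},\dots,\beta^{1-\lambda},0)$ divided by its norm, which is at least $1/2$. The decoder knows the set $J$ of good blocks, and
\begin{equation}\label{condense}
\|W_J(y-q)\|_2\leq\eta\sqrt\ell,\qquad\eta:=8\Delta2^{-\lambda}.
\end{equation}

The rows of $W$ are orthonormal, so $W\Phi$ is Gaussian. There are at most $(e/\kappa)^{\kappa\ell}$ sets $J$ with $|J|\geq(1-\kappa)\ell$. Apply Proposition \ref{rip}(a) with $\delta/2$ to each $W_J\Phi$, and with $1/2$ to $\Phi$. For $\kappa$ small enough in terms of $\delta$, a union bound shows that with probability at least $1-4e^{-c\delta^2\ell}$,
\[
\delta_{2s}(\Phi/\sqrt m)\leq\tfrac12\quad\text{and}\quad\delta_{2s}(W_J\Phi/\sqrt\ell)\leq\delta\ \text{ whenever }|J|\geq(1-\kappa)\ell .
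\]
We work on this event.

Let $y=\Phi x+\nu$ with $x\in\X_s$ and $\|\nu\|_2\leq\sqrt m$. Since $\|x\|_1\leq2\sqrt s$, Proposition \ref{rip}(c) gives $\|y\|_2\leq5\sqrt m$. So at most $25m\lambda^2/\Delta^2=\kappa\ell$ blocks fail to be good. With $A=W_J\Phi/\sqrt\ell$ and $b=W_Jq/\sqrt\ell$, we get from \eqref{condense} that
\[
\delta_{2s}(A)\leq\delta,\qquad\|Ax-b\|_2\leq\eta+\sqrt\lambda\,\frac{\|\nu\|_2}{\sqrt m}.
\]
For $\nu=0$, Proposition \ref{rip}(b) now gives stability.

For robustness, consider the map $Az\mapsto z$, where $z\in B$ is $s$-sparse. Its Lipschitz constant is at most $(1-\delta)^{-1/2}\leq1+\delta$. By Kirszbraun's theorem, followed by projection onto $B$, it extends to a map $\R^J\to B$ with the same constant. We apply this map to $b$, and output $0$ if $|J|<(1-\kappa)\ell$. This gives \eqref{robust} with $\Gamma=(1+\delta)\sqrt\lambda$ when $\|\nu\|_2\leq\sqrt m$. For larger noise, \eqref{robust} holds because the error is at most $2\leq\Gamma$.
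\end{proof}

\begin{proof}[Proof of Corollary \ref{onebit}]
(a) Theorem \ref{main}(a) gives $\epsilon\geq\frac1{40}(20L)^{-(m+1)/\Lambda}$. For the upper bound, apply Theorem \ref{upper} with $\delta=1/2$ to the first $\lambda\ell$ measurements, where $\ell=\lceil Cs\log(eN/s)\rceil$ and $\lambda=\lfloor m/\ell\rfloor$.

(b) Fix $\delta<1/3$, and suppose that $\Gamma^2\leq\log_2(1/\epsilon)$ is achievable. Then $n=m/\Gamma^2\to\infty$, and Theorem \ref{noise} gives
\[
m+3\geq(1-3\delta)^2\frac m{\Gamma^2}\log_2\frac\delta{2\epsilon}.
\]
For the upper bound, take the least $\lambda\geq4$ with $C_\delta\lambda^{3/2}2^{-\lambda}\leq\epsilon$, so that $\lambda=(1+o(1))\log_2(1/\epsilon)$. Theorem \ref{upper} with $\ell=\lfloor m/\lambda\rfloor$ gives $\Gamma=(1+\delta)\sqrt{m/\ell}$. Finally, let $\delta\to0$ in both bounds.
\end{proof}

\section{Generalization}\label{general}

The lower bounds in Section \ref{symmetry} use only that $\Phi U$ has the law of $\Phi$ for every orthogonal $U$. They therefore hold for $\Phi=\Phi_0U$, where $\Phi_0$ is any fixed matrix and $U$ is Haar distributed. With $\Phi_0=I$, they apply to an encoder that sees the whole signal but not the basis in which it is sparse.

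Two further versions of Theorem \ref{main} need no rotation invariance. In both, $s,N,L,\epsilon,K,\Lambda$ are as in that theorem, and the $x_\omega$ are built as in Section \ref{stablesec}. Note that $\|x_\omega\|_2\leq20/19$. The first version shows that it is enough for one column to be unknown to the quantizer.

\begin{proposition}\label{density}
Let $\Phi$ be a random matrix and $Q$ a random $R$-bit quantizer. Suppose that, given $Q$ and the last $N-1$ columns, the first column of $\Phi$ has a density bounded by $\rho^m$. Then
\[
\PP\big(\delta_s(\Phi/\sqrt m)\leq1\text{ and $(\Phi,Q)$ is $(s,L,\epsilon)$-stable}\big)\leq(13\rho)^m2^{R-K\Lambda}.
\]
\end{proposition}

\begin{proof}
Condition on $Q$ and the last $N-1$ columns. This fixes the vectors $y_\omega=\Phi x_\omega$. Let $\A$ be the set of first columns $\phi$ for which $\delta_s(\Phi/\sqrt m)\leq1$ and
\[
Q(\phi/3)\neq Q((\phi+y_{\omega'}-y_\omega)/3)\qquad\text{for all }\omega\neq\omega'.
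\]
By Lemma \ref{detect} with $x=e_1/3$ and $\tau=1/3$, the event in question implies $\phi\in\A$.

For any $y\in\R^m$, the words with $y+y_\omega\in\A$ have distinct labels $Q((y+y_\omega)/3)$. Hence the $M^K$ sets $\A-y_\omega$ cover no point more than $2^R$ times. If $\phi\in\A$, then $\|\phi\|_2\leq\sqrt{2m}$ and $\|y_\omega\|_2\leq\frac{20}{19}\sqrt{2m}$. So all these sets lie in the ball of radius $3\sqrt m$, whose volume is at most $(3\sqrt{2\pi e})^m\leq13^m$. It follows that $\A$ has volume at most $13^m2^RM^{-K}$.
\end{proof}

With a bounded number of bits per measurement and fixed $\rho$, the factor $(13\rho)^m$ only affects the constant in the exponent. This covers matrices with independent subgaussian entries of mean zero, variance one and bounded density.

The second version holds for every matrix, including partial Fourier and circulant ones, but only for the greedy quantizers of Section \ref{shaping} with the alphabet used in \cite{FK}.

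\begin{proposition}\label{greedy}
Let $\Phi$ be any real $m\times N$ matrix. Let $Q_H$ be a greedy noise-shaping quantizer with alphabet $\Delta\mathbb Z$, where $H$ and $\Delta$ may depend on $\Phi$. If $Q_H$ takes at most $2^R$ values on $\Phi\X_s$ and $(\Phi,Q_H)$ is $(s,L,\epsilon)$-stable, then $R\geq K\Lambda$.
\end{proposition}

\begin{proof}
The vectors $0.9\,x_\omega$ lie in $\X_s$. If $R<K\Lambda$, two of them have the same output. Let $h=x_{\omega'}-x_\omega$ for these two words. Subtracting the state vectors gives $0.9\|H^{-1}\Phi h\|_\infty\leq\Delta$. By \eqref{deadzone}, $Q_H(\Phi h/3)=0=Q_H(0)$. This contradicts Lemma \ref{detect} with $x=0$ and $\tau=1/3$.
\end{proof}

\section{Conclusion}\label{conclusion}

For Gaussian measurements, no universal quantizer improves on the exponent or the noise amplification obtained from the RIP of a projection of the measurement matrix. This holds up to constants for stable recovery, and with the exact leading constant for $\ell_2$-bounded noise. Our bounds do not cover exactly sparse, noiseless signals with decoders other than one-stage $\ell_1$ minimization, such as the two-stage decoder of \cite{FK}. Nor do they cover thresholds computed from $\Phi$, as in \cite{BFNPW}. We leave open the exact constant in Theorem \ref{main}, and the case of arbitrary universal quantizers with discrete ensembles such as Bernoulli matrices.

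\end{document}
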